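# The largest improvement rule has superpolynomial smoothed complexity from a prescribed starting basis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the simplex algorithm with the largest improvement rule. We construct linear programs with $n$ variables, each with a prescribed starting basis, on which the rule makes $n^{\Omega(\log n/\log\log n)}$ pivots after every perturbation of the normalized data by at most $n^{-75}$, zero entries included. Hence, from a prescribed starting vertex, the rule does not have polynomial smoothed complexity in the Gaussian model of Spielman and Teng. On the same instances, the ratio $\gamma/\delta$ in Kitahara-Mizuno's bound is superpolynomial even if it is measured only at the basic feasible solutions actually generated.

## 1 Introduction

The largest improvement rule moves from a vertex to its best neighbor. Jeroslow [7] showed in 1973 that it can take exponentially many iterations, as Klee and Minty [9] had shown for Dantzig's rule. Kitahara and Mizuno [8] later bounded the number of different basic feasible solutions generated under either rule by a polynomial in the problem size and $\gamma/\delta$. Here $\gamma$ and $\delta$ are the largest and the smallest positive components of basic feasible solutions. Kuno, Sano and Tsuruda [10] asked how large this bound is for general linear programs. They proved that $\delta$ is NP-hard to compute, and measured instead the smallest positive component $\delta^+$ met during a run.

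Their substitute suggests an explanation for the efficiency of the algorithm. A long run needs tiny components, and a little noise in the data should destroy them. Exponentially many bases will still contain tiny components by accident, but finding one resembles a partition problem, and a greedy walk would hardly be expected to succeed.

The effect of noise is the subject of smoothed analysis. Spielman and Teng [11] proved a polynomial bound for the shadow vertex rule, and in their concluding section they proposed the largest improvement rule as a candidate for a similar analysis. Their bound has since been much improved [3, 5, 6]. The lower bounds in [3, 6] are polynomial in the size and the inverse noise level. Superpolynomial lower bounds are known for some other rules when the zero entries are left unperturbed [2, 4]. In this paper we show that, for the largest improvement rule started at a prescribed basis, inverse polynomial noise in every entry does not prevent superpolynomial runs. The algorithm itself can be made to measure the noise and cancel it.

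In Section 2 we recall the rule and state the theorem. In Section 3 we construct the instances, and in Section 4 we trace the algorithm on them. Section 5 gives the consequences for Gaussian noise and for $\delta^+$.

## 2 The largest improvement rule under perturbation

We consider a linear program
$$\text{maximize } cz\quad\text{subject to } Az=b,\quad z\ge0, \tag{1}$$
where $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ has rank $m$.

### OVERVIEW OF THE RULE

Let $B$ be a feasible basis with basic solution $z$. We call the entries of $c$ *profits*, and the entries of $\pi=c_BB^{-1}$ the *prices* of the rows.

The *edge* of a nonbasic variable $e$ is the direction $d$ such that $Ad=0$, $d_e=1$, and $d$ vanishes on the other nonbasic variables. Its *reduced profit* is $cd=c_e-\pi a_e$. Its *length* is the largest $\theta$ with $z+\theta d\ge0$, and its *gain* is $\theta\,cd$. Among the edges of positive reduced profit, the largest improvement rule follows one of largest gain. The choice does not depend on the scaling of rows or variables.

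By [8], the rule generates at most
$$U(m,n,\delta,\gamma)=n\lceil (m\gamma/\delta)\log(m\gamma/\delta)\rceil$$
different basic feasible solutions. As in [10], let $\delta^+$ and $\gamma^-$ be the smallest and the largest positive components of those generated.

### THE MAIN RESULT

A *$\sigma$-perturbation* of (1) changes each entry of $A$, $b$ and $c$, whether zero or not, by at most $\sigma$.

**Theorem 2.1** *For every sufficiently large $n$, there exist a rational instance of (1) with $n$ variables and a basis $B^0$ with the following properties. The vector $c$ and the rows of $[A,b]$ have Euclidean norm at most one. In every $n^{-75}$-perturbation, the feasible set is bounded, $B^0$ is feasible, and the largest improvement rule started at $B^0$ makes at least*
$$n^{\ln n/(9\ln\ln n)}$$
*nondegenerate pivots, however ties are broken.*

## 3 How to make the algorithm cancel the perturbation

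The instance has $L$ levels, and level $k$ makes level $k-1$ run $R$ times on a much smaller scale. This nesting comes from the classical examples [7, 9] and their description as deformed products [1]. The use of a short edge to postpone a long one is Jeroslow's idea. As in [4, 6], we treat all small perturbations at once.

There are two difficulties. First, through the perturbed zeros, the upper variables disturb the lowest rows by far more than the size of those rows. Each level therefore begins by measuring and adjusting all lower rows, by successive approximation as in an analog-to-digital converter. The adjustments are stored in the basis.

Second, the rule takes any long improving edge that it sees. Every edge that would spoil an adjustment or skip a repetition must be unprofitable or short. We keep such edges short by rows called guards and stops, which shrink along with the active level.

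### PARAMETERS AND ROWS

Let $R=\lceil\sqrt n\rceil$ and put
$$F=R^3,\quad H=R^5,\quad Q=R^9,\quad M=R^{14},\quad G=FM=R^{17},\quad \varepsilon=R^{-4},$$
$$L=\Big\lfloor\frac{\ln R}{2\ln\ln R}\Big\rfloor,\qquad \tau_k=500^{L-k},\qquad h_j=(4/5)^{j-1}H .$$
Let $J_k$ be the largest $j$ with $h_j\ge100\tau_k/F$. Then $J_k\le36\ln R$ and $L\tau_k=R^{o(1)}$. Throughout, $R$ is sufficiently large.

We describe the instance by inequalities in nonnegative variables. Row $i$ receives a slack $s_i$ of profit zero, and $B^0$ is the slack basis. The rows are divided into levels $0,\dots,L$, and $S_k$ is the set of rows of levels less than $k$.

Level 0 contains six *guards*, three positive and three negative. Each has the form $0\le4H$ until terms are added to it below. Level 0 also contains some *stops*, defined with the gates.

The number displayed on the right of a row is its *size*. For a row $i$ of level $l$, let $\beta_i^l$ be its size, and for $k>l$ let
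$$\beta_i^k=\begin{cases}\beta_i^{k-1}&\text{if $i$ is a stop of level 0},\\ \beta_i^{k-1}/F+4H&\text{otherwise.}\end{cases}$$
The actual right-hand side is $b_i=\beta_i^L$. We have $4H\le\beta_i^k\le3G$ for all rows, and $\beta_i^k\le5H$ for guards.

### TUNERS

Each level $k\ge1$ contains the following variables and rows.

- A variable $v_0$ with the row $v_0\le G$. The term $(\beta_i^k-\beta_i^{k-1}/F-2H)v_0/G$ is added to the left of every row $i\in S_k$.
- For each $i\in S_k$, a *probe* $x_i$, added to the left of row $i$ with coefficient one.
- For each $i\in S_k$ and $j\le J_k$, a *tuner* $(i,j)$ with variables $u,v,w$ and rows
$$u+v\le G,\qquad w-(3h_jF/G)\,u\le G .$$
The term $h_ju/G-w/F$ is added to row $i$. The term $\pm h_ju/(FG)$ is added to every guard, with the sign of that guard.

The rows $v_0\le G$ and $u+v\le G$ are *cells*, and $v_0,u,v$ are *cell variables*. A cell is *written* if one of its cell variables is basic. The variable $w$ is a *lift*, and the second row above is its *lift row*. When $w$ is basic, we say that row $i$ is *lifted*.

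### GATES

Level $k$ also contains $1+4|S_k|J_k+2R$ *gates*. The last $2R$ are *late*, and the others are *early*. Gate $t$ has variables $y=(y_1,\dots,y_5)$ and five rows
$$y_1-y_2\le G,\quad y_2-y_3\le3G,\quad y_3-y_4\le G,\quad y_4-y_5\le G,\quad y_5-(p^t-p^{t-1})x\le G. \tag{2}$$
Here $x$ is the vector of variables *controlled* by level $k$. These are the probes, cell variables and lifts of level $k$, together with the gate variables of level $k-1$. The vectors $p^t$ are defined below.

The gate also has two stops,
$$\varphi(y)\le Q_t,\qquad \varphi(y)\le2Q_t,\qquad\text{where }\varphi(y)=y_1-2y_2+2y_3-y_5. \tag{3}$$
The stops of an early gate belong to level $k$, and their numbers $Q_t\in[5Q,6Q]$ decrease with $t$. The stops of a late gate belong to level 0, and their numbers $Q_t\in[Q,2Q]$ decrease in the lexicographic order of $(k,t)$. In both cases, consecutive numbers differ by at least $Q/R^2$.

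### PROFITS

Put
$$c^+=(5,-1,-1,-1,-1),\qquad c^-=-(3,1,20,40,80).$$
The gates of level $L$ have profit $c^+$, and all other gates have profit $c^-$. Probes have profit $-1000$, lifts $-1000/F$, the variables $v_0$ have $-2/F$, and the variables $u,v$ have $-1/F$.

For level $k$, let $p^0$ list these profits for the controlled variables. We obtain $p^t$ from $p^{t-1}$ by the following schedule.

1. Gate 1 changes the entry of $v_0$ to $1/F$.
2. The tuners $(i,j)$ are taken in order of increasing $j$. Each uses four consecutive gates, which set its entries as in the table, where $r=\beta_i^{k-1}/F+5h_j/2$.

| | $w$ | $x_i$ | $v$ | $u$ |
|---|---|---|---|---|
| (a) | $1000/F$ | $-1000$ | $-1/F$ | $-1/F$ |
| (b) | $0$ | $\varepsilon$ | $\varepsilon(M+r)/G$ | $\varepsilon(M+r-h_j)/G$ |
| (c) | $1000/F$ | $-\varepsilon$ | $1/F$ | $1/F$ |
| (d) | $-1000/F$ | $-1000$ | $1/F$ | $1/F$ |

3. The late gates set the entries of all gates of level $k-1$ alternately to $c^+$ and $c^-$, starting with $c^+$. For $k=1$ they change nothing.

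Let $m_k$ be the number of rows of levels at most $k$. Then
$$m_0=6+4RL,\qquad m_k=(1+30J_k)m_{k-1}+10R+8\le1100(\ln R)\,m_{k-1}.$$
Thus $m_L\le R^{3/2+o(1)}$, and there are fewer non-slack variables than rows.

We add padding variables of profit $-1$, and one last row bounding the sum of all non-slack variables by $R^{20}$, so that there are exactly $n$ variables in all. The entries of $A$ and $c$ are at most $1001$ in absolute value.

## 4 Behavior of the algorithm on the instance

Values, lengths and gains will be measured in the *unit* $F^{k-L}$ of the level $k$ under discussion. The *capacity* of a row of positive level is its slack plus its displayed left-hand side, without the terms added by higher levels.

### PASSING A GATE

A gate is *off* if its variables are nonbasic. It is *on* if they are basic and the slacks $\bar y_1,\dots,\bar y_5$ of (2) are nonbasic.

The *effective profit* of a controlled variable is its profit plus one term for each on gate $t$ of the controlling level. This term is the price of the fifth row of that gate, times the entry of the variable in $p^t-p^{t-1}$. The gates of level $L$ have effective profit $c^+$.

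The direction $(1,1,1,1,1)$ leaves the first four rows of (2) and the stops unchanged. So the fifth row of an on gate has price $1$ if the gate has effective profit $c^+$, and price $-144$ if it has $c^-$. In particular, suppose that the gates of a level have effective profit $c^+$ and exactly gates $1,\dots,t$ are on. Then the controlled variables have effective profit $p^t$.

**Lemma 4.1** *Consider a gate of level $k$ whose five capacities are within $\tau_k$ of their sizes, with $|(p^t-p^{t-1})x|\le G/1000$ and with no lifted stop. Suppose that, at $y=0$, the slacks $q,q'$ of its stops satisfy $R\le q\le7Q$ and $q'\ge q+1$.*

*Under effective profit $c^+$, the first six pivots of Table 1 turn the gate from off to on. Under $c^-$, the last five turn it from on to off. The first pivot has gain $5q$. Each other pivot has gain at least $G/2$, and beats every other edge of the gate by at least $G/2$. When the gate is on, $|\varphi(y)|\le4\tau_k$.*

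Table 1. Here $\bar q$ is the slack variable of the first stop. The numbers are correct to within $0.2$.

| profit | enters | leaves | $y/G$ afterwards | gain$/G$ | bounds on other positive gains$/G$ |
|---|---|---|---|---|---|
| $c^+$ | $y_1$ | $\bar q$ | $(0,0,0,0,0)$ | $0$ | none |
| | $y_2$ | $\bar y_1$ | $(2,1,0,0,0)$ | $9$ | $4$ |
| | $\bar q$ | $\bar y_2$ | $(4,3,0,0,0)$ | $8$ | $7$ |
| | $y_3$ | $\bar y_3$ | $(5,4,1,0,0)$ | $3$ | none |
| | $y_4$ | $\bar y_4$ | $(6,5,2,1,0)$ | $2$ | none |
| | $y_5$ | $\bar y_5$ | $(7,6,3,2,1)$ | $1$ | none |
| $c^-$ | $\bar y_5$ | $y_5$ | $(6,5,2,1,0)$ | $144$ | $21,24,72,128$ |
| | $\bar y_4$ | $y_4$ | $(5,4,1,0,0)$ | $64$ | $18,20,48$ |
| | $\bar y_3$ | $y_3$ | $(4,3,0,0,0)$ | $24$ | $15,16$ |
| | $\bar y_1$ | $y_1$ | $(0,3,0,0,0)$ | $12$ | $8$ |
| | $\bar y_2$ | $y_2$ | $(0,0,0,0,0)$ | $3$ | none |

*Proof.* Under $c^+$, only $y_1$ improves at first, and the first stop blocks it. This stop then has price $5$. The improving variables are $y_2$ and $y_5$, with reduced profits $9$ and $4$ and directions $(2,1,0,0,0)$ and $(1,0,0,0,1)$. The first row limits both lengths to about $G$.

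After $y_2$ enters, the stop has price $-4$ and the first row has price $9$. Now $\bar q$ has reduced profit $4$, direction $(1,1,0,0,0)$ and length about $2G$. The only other improving variable is $y_3$, with reduced profit $7$, direction $(2,2,1,0,0)$ and length about $G$.

From then on, the tight rows $1,\dots,l$ have prices $5,\dots,6-l$, and only $y_{l+1}$ improves. We have
$$\varphi(y)=(y_1-y_2)-(y_2-y_3)+(y_3-y_4)+(y_4-y_5).$$
So $\varphi$ rises from about $-2G$ to within $4\tau_k$ of zero, and the stops do not block.

Under $c^-$, the tight rows have prices $-3,-4,-24,-64,-144$. The edge of $\bar y_l$ lowers $y_1,\dots,y_l$ at unit rate, so its length is at most $y_l$. This gives the entries of the table, with two exceptions. In the fourth of these pivots, the first stop blocks the competing edge of $\bar y_2$ after a length of about $2G$. In the fifth, the second row has price $-1$. Along the listed pivots, $\varphi\le4\tau_k$. In all these states, the variables of the gate that do not improve have reduced profit at most $-1$. ∎

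### REGULAR BASES

We call a basis *regular* if it satisfies the following conditions.

1. It arises from $B^0$ by writing some cells, putting each gate in one of the states of Table 1, and replacing the slack of at most one lift row by its lift.
2. A lifted row has its slack basic, except that this slack may be replaced by the probe of the level of the lift. In that case, the probe has effective profit $\pm\varepsilon$, and no non-slack variable of a lower level is basic.
3. In all levels but at most one, the on gates form an initial segment. Every gate that is not off has effective profit $c^+$ or $c^-$.
4. In absolute value, a basic lift has effective profit at most $1000/F$, and a basic cell variable at most $1$.

**Lemma 4.2** *Every regular basis satisfies $\|B^{-1}\|_\infty\le R^7$.*

*Proof.* Let $Bg=f$ with $\|f\|_\infty\le1$. Outside their own rows and the last row, the cell variables and lifts have coefficients at most $2000/F$ in absolute value. The tight cells and lift rows contain no other basic variables. These rows therefore form a diagonally dominant system, and their unknowns are at most $2$ in absolute value. Together, they contribute $O(1)$ to any other row except the last.

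The basic variables of a gate that is not on are determined by its first four rows and its first stop, and so are $O(1)$. For an on gate, $y=y_5(1,1,1,1,1)+O(1)$. Hence $\varphi(y)=O(1)$ for every gate, and a basic probe is also $O(1)$.

Let $\Sigma_k$ be the sum of $(c^+-c^-)y$ over the gates of level $k$, with $\Sigma_0=0$. For an on gate $t$ of level $k$, the fifth row gives
$$y_5=\chi_t\Sigma_{k-1}+O(1).$$
Here $\chi_t=0$ for early gates, and $\chi_t$ alternates between $1$ and $-1$ for late gates. The entries of $c^+-c^-$ sum to $145$, so
$$|\Sigma_k|\le145\Big|\sum_{t\text{ on}}\chi_t\Big|\,|\Sigma_{k-1}|+O(n).$$
By condition 3, the inner sum is $0$ or $1$ in all levels but one. Thus all non-slack unknowns are $O(n^2146^L)$, and the slacks are $O(n^3146^L)\le R^{6+o(1)}$. ∎

The next lemma controls the edges that the algorithm should not take. A *toll* is the edge of $y_1$ in an off gate with effective profit $c^+$. A *flip* is the edge that exchanges $u$ and $v$ in a written cell.

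**Lemma 4.3** *The following hold at a regular basis.*

*(i) Each of the following nonbasic variables has reduced profit at most $-1/(2F)$:*

- *a probe, a lift, or a variable of an unwritten cell or an off gate, if its effective profit is its entry in $p^0$;*
- *any of $y_2,\dots,y_5$ in an off gate, or $\bar y_1,\dots,\bar y_5$ in an on gate, if the gate has effective profit $c^+$;*
- *the slack of a written cell whose basic variable has effective profit $1/F$;*
- *a padding variable.*

*(ii) A toll has reduced profit at most $5.1$, and exactly $5$ if its variable occurs in no lifted row. Its length is at most the slack of any of its stops that is not lifted.*

*(iii) Suppose that all guards that are not lifted have slack at most $g$. If $u$ and $v$ in tuner $(i,j)$ have equal effective profits, then its flip has length at most $2FGg/h_j$ and gain at most $10^4Fg$.*

*Proof.* All prices are at most $200$ in absolute value. Indeed, a lifted row has price $0$ or $\pm\varepsilon$. Gate rows and stops have the prices found in Lemma 4.1, up to $O(\varepsilon)$. In absolute value, a tight lift row has price at most $1001/F$, and a written cell at most $2$.

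(i) Effective profits already account for the fifth rows of on gates. A lifted row changes a reduced profit by $O(\varepsilon)=o(1/F)$. The remaining prices change the reduced profit of a probe by at most $200$, and that of a lift by at most $200/F$. The remaining coefficients of a cell variable outside its cell and the last row are at most $4Q/G$. They contribute at most $800nQ/G=o(1/F)$ to its reduced profit, or to the price of its cell. The claims follow from the listed profits.

(ii) A toll changes no cell variable or lift, and moves other gates only along $(1,1,1,1,1)$. Thus the slack of each of its unlifted stops decreases at unit rate.

(iii) The reduced profit of the flip is at most
$$\frac{h_j}{G}\Big(200\big(1+\tfrac6F\big)+3F\cdot\tfrac{1001}{F}\Big)\le\frac{4000h_j}{G}.$$
In either direction, the change of $u$ decreases the slacks of three guards at rate $h_j/(FG)$. One of these guards is neither row $i$ nor the lifted row. It contains no other basic variables except its slack and cell variables.

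By the diagonal dominance used in Lemma 4.2, the variables of other cells change at rate $O(h_j/G)$. Their coefficients in a guard are $O(H/G)$, so their total effect is $O(nHh_j/G^2)=o(h_j/(FG))$. The slack of this guard therefore decreases at rate at least $h_j/(2FG)$. ∎

### REMOVING THE PERTURBATION

Fix an $R^{-122}$-perturbation of the instance. Let $P(\lambda)$ denote the unperturbed problem with right-hand side $\lambda$. If $z^0$ is a basic solution of the perturbed problem at a regular basis, then it is also the basic solution of $P(Az^0)$ at that basis. The next lemma says that the two problems stay close for a while. It holds in any unit, however small.

**Lemma 4.4** *Put $\lambda=Az^0$. Suppose that, starting from $z^0$, the algorithm on the perturbed problem has passed only through regular bases, along edges of total length at most $R^{20}$. Then its current solution is within $R^{-70}$ of the basic solution of $P(\lambda)$ at the same basis.*

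*Suppose further that the following hold at this basis in $P(\lambda)$.*

*(A) All basic variables are at least $1/R$.*

*(B) Every edge has reduced profit at most $-1/(2F)$ or length at most $R^{30}$.*

*(C) The largest gain is at least $1$. Every edge whose gain is within $R^{-8}$ of it leads to a basis satisfying (A).*

*Then the next pivot on the perturbed problem is one of the pivots in (C), and it is nondegenerate.*

*Proof.* Let $E$ be the perturbation of $A$, and put $\eta=R^{-100}$. By Lemma 4.2, the perturbed inverse of a regular basis exists and differs from $B^{-1}$ by at most $2R^{16}R^{-122}$ in norm. Unperturbed edge directions have entries at most $R^8$, and reduced profits are at most $R^{11}$, in absolute value. Both change by at most $\eta$ under the perturbation.

A perturbed direction $\tilde d$ satisfies $\|A\tilde d\|_\infty=\|E\tilde d\|_\infty\le\eta$. Hence $Az$ has moved by at most $R^{20}\eta$ since $z^0$. The two basic solutions therefore differ by at most $R^{27}\eta$.

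Edges of reduced profit at most $-1/(2F)$ remain non-improving. Consider another edge, of length $\theta\le R^{30}$ in $P(\lambda)$. At any step up to $2\theta$, corresponding points of the two problems differ by at most $3R^{30}\eta$.

Put $\zeta=R^{32}\eta$. By (A), all basic variables of $P(\lambda)$ are at least $\zeta/R$ at step $(1-\zeta)\theta$, and one is at most $-\zeta/R$ at step $(1+\zeta)\theta$. The perturbed length thus lies between these two steps, and the gain changes by at most $R^{74}\eta<R^{-8}/2$.

Hence the chosen edge is one of those in (C). Its endpoints in the two problems differ by at most $R^{71}\eta<1/R$, so the same variable leaves. ∎

### THE RECURSION

A level is *empty* if none of its non-slack variables is basic. It is *waiting* if

- all its cells are written, and none of its lifts or probes is basic;
- an initial segment of its gates, containing all early gates, is on, and the other gates are off.

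A waiting level is *finished* if all its gates are on.

**Lemma 4.5** *Consider a basic feasible solution of the perturbed problem at a regular basis. Suppose that the levels below $k$ are empty, and that the levels above $k$ are waiting and their gates have effective profit $c^+$. Suppose also that, for each $l\ge k$, the capacities of level $l$ are within $(l-k+1)\tau_l$ of their sizes, in the unit of level $l$. Then the following hold in the unit of level $k$.*

*(i) Let level $k$ be empty, let its gates have effective profit $c^+$, and let $|s_i-\beta_i^k|\le H$ for $i\in S_k$. After at least $R^k$ pivots, the algorithm reaches a basis at which level $k$ is finished, the lower levels are empty, and $|s_i-\beta_i^{k-1}/F|\le R$ for $i\in S_k$.*

*(ii) Let level $k$ be finished, let its gates have effective profit $c^-$, and let $s_i$ be within 10% of $\beta_i^{k-1}/F$ for $i\in S_k$. Then the algorithm reaches the basis at which all levels up to $k$ are empty.*

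*In both cases, the higher levels keep their states, all bases are regular, all pivots are nondegenerate, and their total length is at most $R^{20}$.*

*Proof.* We use induction on $k$. Let $z^0$ be the starting solution, and put $\lambda=Az^0$. By Lemma 4.4, we may follow the pivots of level $k$ in $P(\lambda)$, provided that we allow every choice within $R^{-8}$ of the best. In $P(\lambda)$, the capacities of levels $l\ge k$ stay constant, since they depend only on $\lambda$ and on the written cells of higher levels.

We first record some bounds that hold along the pivots described below. In the unit of their own level, cell variables and lifts are at most $2G$, and a basic probe is at most $5M$. Suppose that the gate variables of level $l-1$ are at most $8G$ in their own unit. In the unit of level $l$, every gate of level $l$ then has
$$|(p^t-p^{t-1})x|\le10^4nM\le G/1000, \tag{4}$$
so its variables are at most $8G$ too. By induction on $l$, (4) holds in all levels.

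The fifth row of a gate at rest changes only its basic slack $\bar y_5$, or moves $y$ along $(1,1,1,1,1)$. By (4), these variables stay above $G/2$, so they block none of our pivots. Nor does the last row.

Level $k$ makes at most $n$ pivots, each of length at most $5G$. It also makes at most $2R$ calls to level $k-1$, each of total length at most $R^{20}/F$. The total length is thus less than $R^{20}$.

All basic slacks in $S_k$ will be at least $H/F^2=1/R$ at the pivots of level $k$, which gives (A). Unlifted guards will have slack at most $10H$. By Lemma 4.3, the flips covered there then have length less than $R^{30}$ and gain less than $Q$. Condition (B) follows from this, from Lemmas 4.1 and 4.3, and from the lengths given below.

**Proof of (i), first part: tuning.** Tolls exist only in levels $l\ge k$. The toll of an early gate $t$ of level $k$ has gain $5(Q_t\pm\tau_k)$, which lies between $24Q$ and $31Q$. Every other toll belongs to a late gate. Such a gate has an unlifted stop of slack at most $4Q+H$, so its toll has gain less than $21Q$.

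Thus, whenever all edges other than tolls have gain less than $Q$, the next early gate is turned on by Lemma 4.1. The effective profits change only at the last of its six pivots. We show that each schedule entry causes pivots of gain at least $\varepsilon M/2>31Q$, after which this situation is restored.

After gate 1, $v_0$ enters with gain about $M$, and the slack of its cell leaves. For $i\in S_k$, let $e_i=s_i-\beta_i^{k-1}/F$, measured when no row is lifted. Now $|e_i-2H|\le H+1$. We claim that, before the tuners with index $j$ are used,
$$h_j/2\le e_i\le4h_j\qquad(i\in S_k). \tag{5}$$
This holds for $j=1$.

The guard terms of all tuners with index $j$ total at most $2nh_j/F\le2h_j/R$ in any guard, so they cause no blocking. Consider tuner $(i,j)$, and let $s$ be the slack of row $i$ just before it is used. The edges of its variables, of its probe and of the slacks of its three rows all have length at most $2G$. Lemma 4.3 covers all other edges.

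(a) The lift $w$ enters, and the slack of its lift row leaves. The slack of row $i$ becomes $s+M\pm\tau_k/F$.

(b) The probe can replace $s_i$, and either $u$ or $v$ can replace the slack of the cell. Since $M+r\le5M$, the gains of the probe and of $v$ are
$$\varepsilon(M+s\pm\tau_k/F)\qquad\text{and}\qquad\varepsilon(M+r\pm5\tau_k/F).$$
The gain of $u$ is below that of $v$ by at least $\varepsilon h_j/2>R^{-8}$. There are two cases.

*Case 1: $v$ enters first.* Then $s\le r+7\tau_k/F$, and so $e_i\le2.6h_j$. The probe enters next.

*Case 2: the probe enters first.* Then $s\ge r-7\tau_k/F$, and so $e_i\ge2.4h_j$. Row $i$ now has price $\varepsilon$, and the lift row has price $\varepsilon/F$. The reduced profit of $v$ is unchanged, while that of $u$ becomes
$$\frac{\varepsilon}{G}\big(M+r-h_j-h_j+3h_j\pm h_j/F\big).$$
The two edges have the same length. Hence $u$ beats $v$ by at least $\varepsilon h_j/2$, and $u$ enters.

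In either case, the only edge of this tuner that may still improve is its flip, with gain at most $2\varepsilon h_j$.

(c) Row $i$ has price $-\varepsilon$. Its slack replaces the probe, with gain at least $\varepsilon M$. From now on, $u$ and $v$ have the same effective profit $1/F$.

(d) The slack of the lift row replaces $w$, with gain about $1000M$. This also removes the effect that $u$ had on row $i$ through the lift.

Apart from guard terms, $e_i$ is unchanged in Case 1 and decreases by $h_j(1\pm\tau_k/G)$ in Case 2. After all tuners with index $j$, we therefore have $0.4h_j\le e_i\le3.2h_j$. This is (5) for $j+1$. When all early gates have been used,
$$0<s_i-\beta_i^{k-1}/F<400\tau_k/F\qquad(i\in S_k). \tag{6}$$

**Proof of (i), second part: repetition.** Only late gates now have tolls. By (6), unlifted guards have slack at most $10H/F$, so flips have gain less than $Q/F$. The first stop of each off late gate has slack $Q_t/F\pm1$. By the ordering of the numbers $Q_t$, the next late gate of level $k$ has the best edge and is turned on. This changes the slacks of its own two stops by at most $4\tau_k$, and changes no other slack in $S_k$. If $k=1$, all $2R$ late gates are turned on in this way.

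Let $k>1$. After an odd-numbered late gate, the gates of level $k-1$ have effective profit $c^+$. In the unit of level $k-1$, (6) puts its capacities within $400\tau_k$ of their sizes. The slacks in $S_{k-1}$ are within $400\tau_k+4\tau_kF<H/2$ of $\beta^{k-1}$. Since $\tau_{k-1}=500\tau_k$, the first assertion of Lemma 4.4 shows that the actual perturbed solution satisfies the hypotheses of (i) for $k-1$. By induction, level $k-1$ becomes finished after at least $R^{k-1}$ pivots.

We return to $P(\lambda)$ and the unit of level $k$. The guards now have slack at most $10H/F^2$, so flips have gain less than $Q/F^2$. The first stop of each off late gate has slack $Q_t/F^2\pm2R/F$. Consecutive values of $Q_t/F^2$ differ by at least $R$. Thus the next late gate of level $k$ is turned on, and the gates of level $k-1$ get effective profit $c^-$.

The two stops of this late gate change by at most $4\tau_k$, which is less than 1% of $Q/F^2$. Hence (ii) applies to level $k-1$, and that level becomes empty. Then (6) holds again, except for changes of at most $4\tau_k$ in the stops of the on late gates of level $k$.

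This cycle occurs $R$ times, giving at least $R^k$ pivots. At the end, level $k$ is finished and $|s_i-\beta_i^{k-1}/F|\le5\tau_k\le R$.

**Proof of (ii).** By Table 1, the pivot on $\bar y_5$ in an on gate of level $k$ beats every other kind of gate pivot in that level. It leaves the slacks in $S_k$ unchanged, and these are at most $4M$.

As long as some gates of level $k$ are on, the controlled variables have effective profit
$$p^0-144\sum_{t\text{ on}}(p^t-p^{t-1}).$$
The edges of the cells and lifts of level $k$ then have reduced profit $O(n/F)$ and length at most $2G$. The edges of its probes and of the gates of level $k-1$ have reduced profit $O(n)$ and length at most $4M$. All these gains are $O(nM)=o(G)$. Lemma 4.3 covers the other edges. So $\bar y_5$ enters in every gate of level $k$, in some order.

The controlled variables now have effective profit $p^0$. Outside the gates of level $k$, every gain is at most $3M$. Each gate therefore completes its pivots in Table 1 and turns off. The pivots of different gates may interleave, but do not affect each other.

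Next, removing $v_0$ from the basis has gain about $2M$, while emptying any other cell has gain at most about $M$. Hence $v_0$ leaves first, and every guard gains about $2H$ of slack. Emptying all the other cells takes at most $2nH/F<H$ from any guard and decreases no other slack in $S_k$. Nothing blocks these pivots, and the guards stay below $10H$. Their gains, about $M$ each, beat all tolls and flips. Thus level $k$ becomes empty. ∎

*Proof of Theorem 2.1.* In any $R^{-122}$-perturbation, the slacks at $B^0$ differ from $\beta^L$ by less than $1=\tau_L$. Thus $B^0$ is feasible, and Lemma 4.5(i) applies with $k=L$. The number of nondegenerate pivots is at least
$$R^L=n^{(1/8-o(1))\ln n/\ln\ln n}.$$

In the perturbed dictionary of $B^0$, the last row has coefficients between $1/2$ and $2$ on all non-slack variables. The feasible set is therefore bounded, and all variables are at most $R^{21}$ on it.

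Finally, divide $A$, $b$ and $c$ by $R^{21}$. This gives the required norms and changes neither the solutions nor the pivots. The permitted perturbation becomes $R^{-143}$, which exceeds $n^{-75}$. ∎

## 5 Consequences

The model of Spielman and Teng [11] uses the form $\max\{cx: Ax\le b\}$, where the rows of $[A,b]$ have norm at most one. Independent Gaussian noise of standard deviation $\sigma$ is added to all entries of $A$ and $b$.

**Corollary 5.1** *For every sufficiently large $n$, there exist an instance of this form with $n$ inequalities and a prescribed set of these inequalities with the following property. For $\sigma=n^{-80}$, with probability $1-o(1)$, the prescribed inequalities define a vertex from which the largest improvement rule makes at least $n^{\ln n/(9\ln\ln n)}$ pivots. Hence no polynomial in $n$ and $1/\sigma$ bounds the expected number of pivots from a prescribed starting vertex.*

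*Proof.* Write the instance of Section 3 without slacks, include its sign constraints as inequalities, and divide all data by $R^{21}$. The sign constraints form the prescribed set. With probability $1-o(1)$, all noise entries are at most $n^{-79}$ in absolute value.

Undo the division, and take the slacks of the perturbed sign constraints as new coordinates. This affine map differs from the identity by at most $R^{-136}$ in each entry. Up to a constant in the objective, it turns the problem into an $R^{-122}$-perturbation of our instance. The rule is invariant under affine maps, so the proof of Theorem 2.1 applies. ∎

**Corollary 5.2** *In every perturbation covered by Theorem 2.1, the run from $B^0$ satisfies*
$$1\le\gamma^-\le\gamma\le n^{11},\qquad \delta^+\le n^{-\ln n/(9\ln\ln n)}.$$
*In particular, $U(m,n,\delta^+,\gamma^-)$ is superpolynomial.*

*Proof.* The bounds on $\gamma^-$ and $\gamma$ follow from the proof of Theorem 2.1. When level 1 starts, each guard has a positive slack of at most $6HF^{1-L}\le R^{-L}$. ∎

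Thus a small $\delta^+$ need not be an accident of the data. It can persist in a whole neighborhood of inverse polynomial radius, where the algorithm finds nearly degenerate vertices suited to each perturbation.

Our lower bound is quasi-polynomial, and we have not tried to optimize the exponents. It concerns small noise and a prescribed start. It does not cover an algorithm that chooses its own starting vertex, nor purely random instances. For those, the size of $\delta^+$ requires a different analysis.
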